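# A Tight Mean-Variance Bound For A Product Of Independent Returns At Strikes Up To The Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $R_1,\dots,R_n$ be independent nonnegative random variables with given means and variances. We find the **tight upper bound** on $E[\max(0,R_1\cdots R_n-K)]$ for every $n$, all variances, and every strike $K$ not exceeding the mean of the product. The bound is explicit up to the root of one monotone equation, and a binomial model attains it. The case $n=1$ is the bound of Scarf and Lo. We also find the exact asymptotics of the tight bound as $K\to\infty$. The results are applied to straddles struck at or below the forward price, and to the total variation distance between product measures.

## 1 Introduction

Write $x^+=\max(0,x)$. For a nonnegative random variable $X$ with mean $1$ and second moment $M$, the classical mean-variance bound is:

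$$E(X-K)^+\le\begin{cases}1-K/M & \text{if } K\le M/2,\\[2pt] \frac12\left(1-K+\sqrt{M-1+(1-K)^2}\right) & \text{if } K>M/2.\end{cases}\tag{1}$$

Scarf [11] based his ordering rule on it, and Lo [6] used it to bound the price of a call option. Natarajan and Zhou [8] treated three-piece linear convex functions of a real random variable and applied their bound to strangles.

In most pricing models the terminal price is a product $X=R_1\cdots R_n$ of independent returns. For $K>M/2$, the extremal distribution in (1) has two positive support points, and no product of two or more nonconstant independent returns has such a distribution. We ask for the tight bound when the returns are independent and only their means and variances are known.

This problem is not convex. Results going back to Hoeffding [3] reduce such problems to distributions with a few support points, but leave a nonconvex problem whose dimension grows with $n$. Optimizing one factor at a time need not even lead to two support points. If the product of the other factors takes two positive values, the remaining factor faces a three-piece function, and [8] shows that three points can then be necessary. The closest earlier work is that of Li and Prokhorov [5], who study sums of independent random variables and apply their bounds to additive price changes.

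We solve the problem for products, for every $n$ and all variances, when the strike is at most the mean. To our knowledge no tight bound was known for $n\ge2$, apart from the first case of (1). In the limit of many periods and small total variance, the at-the-money bound exceeds the Black-Scholes price by 7.5%, whereas (1) exceeds it by 25.3%. For strikes above $\max(1,M/2)$ we do not have a closed form, but we determine the exact asymptotics as $K\to\infty$.

## 2 A New Mean-Variance Bound

After rescaling the factors and the strike, we may take all means equal to one. The problem is:

$$Z=\sup\left\{E(X-K)^+ :\ X=\prod_{i=1}^nR_i,\ \ R_i\ge0\text{ independent},\ ER_i=1,\ \mathrm{Var}\,R_i=v_i\right\}.\tag{2}$$

Let $M=EX^2=\prod_i(1+v_i)$.

**Assumption 1** *Let $v_i>0$ for all $i$, and $0<K\le\max(1,M/2)$.*

Consider a distribution with mean $1$ and variance $v_i$ on two points $rb<b$. These satisfy $(b-1)(1-rb)=v_i$. The smaller root $b$ and its probability are:

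$$b_i(r)=1+\frac{2v_i}{1-r+\sqrt{(1-r)^2-4rv_i}},\qquad p_i(r)=\frac{1-rb_i(r)}{(1-r)b_i(r)}.\tag{3}$$

They are defined for $0\le r\le\bar r$, where $\bar r\in(0,1)$ solves $(1-r)^2=4r\max_iv_i$.

**Theorem 1** *Under Assumption 1, the tight bound (2) is as follows.*

***Region 1: Returns that can vanish.** If $K\le M/2$, then*
$$Z=1-K/M.$$

***Region 2: Positive returns.** If $M/2<K\le1$, then the equation*
$$\frac{1+r}{2}\prod_{i=1}^nb_i(r)=K\tag{4}$$
*has a unique root $r\in(0,\bar r)$, and*
$$Z=K\,\frac{1-r}{1+r}\prod_{i=1}^np_i(r).\tag{5}$$

*In both regions, with $r=0$ in Region 1, the bound is attained by*
$$R_i=\begin{cases}b_i(r)& \text{w.p. } p_i(r),\\ r\,b_i(r)& \text{w.p. } 1-p_i(r).\end{cases}\tag{6}$$
*The bound remains valid if $\mathrm{Var}\,R_i\le v_i$.*

The proof is a maximum principle. We let the variances vary and show that the ratio of $Z$ to the claimed value cannot attain a maximum greater than one. To control the ratio as the variances tend to zero, we need a bound for sums.

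**Lemma 1** *Let $t_j\ge0$ with $\sum_jt_j=1/2$. If $Y_1,\dots,Y_n$ are independent with $EY_j=0$ and $\mathrm{Var}\,Y_j\le t_j(1-t_j)$, then*
$$E\Big(\sum_jY_j\Big)^+\le\frac12\prod_j(1-t_j).$$

This bound for sums appears in Li and Prokhorov [5, Section 4], who work mainly with identically distributed summands, and we do not claim its statement as new. Since we need arbitrary unequal variances, the Appendix gives a complete proof by a different method.

**Proof of Theorem 1:**

In this proof, $Z$ denotes the supremum under the weaker constraints $\mathrm{Var}\,R_i\le v_i$.

**Region 1: Returns that can vanish**

The quadratic $g(x)=(1-2K/M)x+Kx^2/M^2$ is nonnegative for $x\ge0$, and $g(x)-(x-K)=K(x/M-1)^2$. Hence $E(X-K)^+\le Eg(X)\le1-K/M$. Under (6) with $r=0$, the product takes only the values $0$ and $M$, and equality holds.

**Region 2: Positive returns**

The left side of (4) is strictly increasing in $r$ and equals $M/2$ at $r=0$. At $r=\bar r$ it is at least $(1+\bar r)^2/(4\bar r)>1$. So the root exists and is unique. At the root, write
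$$b_i=b_i(r),\quad a_i=rb_i,\quad p_i=p_i(r),\quad B=\prod_ib_i=\frac{2K}{1+r}.$$
Under (6), every value of $X$ other than $B$ is at most $rB<K$. The objective is therefore $(B-K)\prod_ip_i$, which is the right side of (5). It remains to prove the upper bound.

*Step 1: Reduction to $K=1$.* Suppose $K<1$, and note that $K>r$ by (4). Add an independent return $R_0$ with mean one and values $b_0=1/K$ and $rb_0$. Let $p_0$ be the probability of $b_0$, and let $v_0=(b_0-1)(1-rb_0)$.

Since $b_0<2/(1+r)<(1+r)/(2r)$, the number $b_0$ is the smaller root in (3). Thus the enlarged problem with strike $1$ lies in Region 2 and has the same root $r$. The theorem for strike $1$ then gives:
$$p_0b_0\,E(X-K)^+\le E(R_0X-1)^+\le\frac{1-r}{1+r}\,p_0\prod_{i=1}^np_i,$$
which is the required bound.

From now on $K=1$. Let $V(v)$ be the right side of (5), regarded as a function on
$$D=\Big\{v\ge0:\ v\ne0,\ \prod_i(1+v_i)\le2\Big\}.$$
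It is positive and continuous on $D$, and differentiable in the interior by the implicit function theorem. By Region 1, $Z=V$ when $M=2$.

The feasible distributions are tight, and the factors and their products are bounded in $L^2$. Hence $Z(v)$ is attained and is upper semicontinuous in $v$.

*Step 2: Small variances.* We show that $\limsup_{v\to0}Z(v)/V(v)\le1$.

Put $u=1-r$ and $q_i=1-p_i$. Then $b_i=1/(1-uq_i)$, and (4) becomes $\prod_i(1-uq_i)=1-u/2$. Consequently:
$$q_i\le\frac12,\qquad 1\le\theta:=2\sum_iq_i\le\frac{2}{2-u}=B.$$
Since $v_i=u^2b_i^2q_i(1-q_i)$, we have $u^2/4\le\sum_iv_i\le4u^2$. In particular $u\to0$ as $v\to0$.

Let $t_i=q_i/\theta$. Then $\sum_it_i=1/2$ and $v_i\le u^2B^2\theta\,t_i(1-t_i)$. For feasible returns put $S=\sum_i(R_i-1)$. Expanding the product and using orthogonality,
$$E(X-1-S)^2\le M-1-\sum_iv_i=O(u^4).$$
Applying Lemma 1 to $S$, we get:
$$Z\le\frac u2\,(1+O(u))\prod_i(1-t_i)+O(u^2).$$
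On the other hand, $V=\frac{u}{2-u}\prod_i(1-q_i)$. Here $\prod_i(1-t_i)\ge1/2$, and the two products differ by at most $\sum_i(q_i-t_i)=O(u)$. Hence $Z/V\le1+O(u)$.

*Step 3: Dual solutions at a maximum of the ratio.* Suppose that $\gamma=\sup_DZ/V>1$. By Step 2 and upper semicontinuity, the supremum is attained at some $v\in D$, necessarily with $M<2$. Delete the factors with $v_i=0$, and let the $R_i$ be optimal for this $v$.

We first differentiate $V$. We have:
$$\log V=\log(B-1)+\sum_i\log\frac{v_i}{v_i+(b_i-1)^2}.$$
The partial derivative of the right side in $b_i$ is $\frac{B}{(B-1)b_i}-\frac{2}{b_i-a_i}$. It vanishes because $B=2/(1+r)$. Only the explicit dependence on $v_i$ contributes, and so:
$$y_i:=\gamma\,\frac{\partial V}{\partial v_i}=\frac{Z}{v_i+(1-a_i)^2}>0.\tag{7}$$

Fix $i$, and put $X_{-i}=\prod_{j\ne i}R_j$ and $G(z)=E(zX_{-i}-1)^+$. The function
$$h(w)=\sup\{EG(R):\ R\ge0,\ ER=1,\ \mathrm{Var}\,R\le w\}$$
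is concave. Near $w=v_i$ it lies below $\gamma V$, viewed as a function of its $i$th argument, and the two agree at $v_i$. Therefore $y_i$ is a supergradient of $h$ at $v_i$. This means that every $R\ge0$ with mean one and finite variance satisfies:
$$E[G(R)-y_iR^2]\le Z-y_i(1+v_i).$$
Taking $R=R_i$ shows that $\mathrm{Var}\,R_i=v_i$ and that equality holds for $R_i$.

Now take a supporting line at $m=1$ to the finite concave function
$$m\mapsto\sup\{E[G(R)-y_iR^2]:\ R\ge0,\ ER=m\}.$$
Adding $y_iz^2$ to this line gives a quadratic $g$, with leading coefficient $y_i$, such that:
$$g\ge G\ge0\ \text{ on }[0,\infty),\qquad g(R_i)=G(R_i)\ \text{ almost surely}.$$
Write $g(0)=y_i\ell_i^2$ with $\ell_i\ge0$.

At a contact point $z>0$, the convex function $G$ is differentiable and $G'(z)=g'(z)$. Also $zG'(z)-G(z)=P(zX_{-i}>1)$. Hence:
$$P(X>1\mid R_i)=y_i(R_i^2-\ell_i^2).\tag{8}$$
This also holds if $0$ is a contact point, since then $\ell_i=0$. It follows that $R_i$ is bounded, that $R_i\ge\ell_i$, and that $\ell_i<1$.

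Since $g\ge0$ on $[0,\infty)$, its linear coefficient is at least $-2y_i\ell_i$. Thus $g(z)\ge y_i(z-\ell_i)^2$ for $z\ge0$, and
$$Z=Eg(R_i)\ge y_i\big(v_i+(1-\ell_i)^2\big).$$
Comparing with (7), we obtain $\ell_i\ge a_i>0$.

*Step 4: The maximizer is binomial.* Let $s=(B-1)P(X>1)/Z$. We use the identities
$$v_i+(1-a_i)^2=(1-a_i)(b_i-a_i),\quad 1+v_i-a_i^2=(1-a_i)(b_i+a_i),\quad B-1=\frac{b_i-a_i}{b_i+a_i}.$$
Taking expectations in (8) and using (7), we find for every $i$:
$$s=\frac{1+v_i-\ell_i^2}{1+v_i-a_i^2}\in(0,1].$$
Hence $1-\ell_i^2=s(1-a_i^2)-(1-s)v_i$. As $\ell_i\ge a_i$, this gives $1-\ell_i\le s(1-a_i)$. Equivalently,
$$\beta_i:=1+\frac{v_i}{1-\ell_i}\ \ge\ 1+\frac{b_i-1}{s},\qquad\text{strictly if }s<1.\tag{9}$$

For $0<\ell<\beta$ and $z\ge\ell$, we have:
$$\log\frac z\beta\ \ge\ \Big(1+\frac\ell\beta\Big)\frac{z-\beta}{z+\ell},\tag{10}$$
with equality only at $z=\beta$. Indeed, the difference of the two sides vanishes at $\beta$, and its derivative is $(z-\beta)(\beta z-\ell^2)/(\beta z(z+\ell)^2)$.

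Take $\ell=\ell_i$ and $\beta=\beta_i$, multiply (10) by $z^2-\ell_i^2$, and put $z=R_i$. The right side has expectation zero, because $E(R_i-\beta_i)(R_i-\ell_i)=0$. By (8), therefore,
$$E[\log R_i\mid X>1]\ge\log\beta_i,\tag{11}$$
with equality only if $R_i\in\{\ell_i,\beta_i\}$ almost surely.

Jensen's inequality, (11) and (9) now give:
$$\begin{aligned}1+\frac{B-1}{s}=E[X\mid X>1]&\ \ge\ \exp\sum_iE[\log R_i\mid X>1]\ \ge\ \prod_i\beta_i\\ &\ \ge\ \prod_i\Big(1+\frac{b_i-1}{s}\Big)\ \ge\ 1+\frac{B-1}{s}.\end{aligned}$$
The last step follows by expanding the product, since $s\le1$. So equality holds throughout. By (9) we get $s=1$, and hence $\ell_i=a_i$ and $\beta_i=b_i$. By (11), each $R_i$ has the distribution (6). Then $Z=V$, which contradicts $\gamma>1$. ■

The case $K=1$ has a statistical meaning. Suppose $R_i=dQ_i/dP_i$ is a likelihood ratio under $P_i$. Its variance is the divergence $\chi^2(Q_i\|P_i)$, and $E(X-1)^+$ is the total variation distance between the product measures.

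**Corollary 1** *Let $v_i>0$. The largest total variation distance between $\prod_iP_i$ and $\prod_iQ_i$, subject to $\chi^2(Q_i\|P_i)\le v_i$ for all $i$, is the value $Z$ in Theorem 1 at $K=1$.*

This is the sharp form, for product measures, of the familiar estimate $\frac12\sqrt{M-1}$.

At high strikes a different construction is asymptotically extremal: some factors make rare upward moves, while the others can fall to zero.

**Theorem 2** *For fixed $v_1,\dots,v_n>0$, the tight bound (2) satisfies:*
$$\lim_{K\to\infty}4KZ=C:=\max_{J\subseteq\{1,\dots,n\}}\Big(\sum_{i\in J}v_i\Big)\prod_{i\notin J}(1+v_i).$$

The corresponding constant for (1) is $M-1$. If $\sum_iv_i\le1$, then $C=\sum_iv_i$.

**Proof:**

*Lower bound.* Fix $J$ and put $K'=K/\prod_{i\notin J}(1+v_i)$. For $i\notin J$, let $R_i$ take the values $0$ and $1+v_i$. Then $E(X-K)^+=E(\prod_{i\in J}R_i-K')^+$.

For $i\in J$, use the two-point distribution with upper value $2K'$. This value has probability asymptotic to $v_i/(4K'^2)$, and the lower value tends to $1$. The outcomes with exactly one upper value contribute $(1+o(1))\sum_{i\in J}v_i/(4K')$.

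*Upper bound.* Let $T$ be the probability measure with density $X^2/M$. The factors remain independent under $T$. Fix an integer $A\ge1+\max_iv_i$. The function $4(x-1)^+/x^2$ is at most $1$, and it is at most $4/A$ for $x>A$. Hence:
$$4K\,E(X-K)^+\le M\big[T(K<X\le AK)+4/A\big].\tag{12}$$
For $L\ge A$, we have $E[R_i^2;R_i\le L]\ge(E[R_i;R_i\le L])^2\ge(1-(1+v_i)/L)^2$. Therefore:
$$T(R_i>L)\le\frac{v_i}{1+v_i}+\frac2A.\tag{13}$$
Also $T(R_i<1/L)\le1/A$.

Put $L_0=A$ and $L_{k+1}=L_k^{2n+1}$. Among the $A$ disjoint intervals $(L_k,L_{k+1}]$ with $k<A$, there is one, say $(L,L']$, with $\sum_iT(L<R_i\le L')\le n/A$. Call $i$ a success if $R_i>L'$. Outside an event of probability at most $2n/A$, every factor that is not a success lies in $[1/L,L]$.

Suppose this holds, that $K>L_A^n$, and that $K<X\le AK$. Then there is at least one success. The partial product $R_1\cdots R_i$ exceeds $KL^{-n}$ at the last success. At any earlier success it is less than $AKL^n/L'\le KL^{-n}$. So the rule "stop at the first success where the partial product exceeds $KL^{-n}$" stops at the last success.

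Stopping at the last success is the problem studied by Bruss [1]. By independence and backward induction, some optimal rule stops at the first success in a fixed set $J$. That rule can win only if $J$ contains exactly one success.

The probability of exactly one success in $J$ is affine and 1-Lipschitz in each success probability. By (13), it is at most $2n/A$ plus its maximum over success probabilities in $\{0,v_i/(1+v_i)\}$. That maximum is at most $C/M$. Hence (12) gives:
$$\limsup_{K\to\infty}4KZ\le C+M(4n+4)/A.$$
Letting $A\to\infty$ completes the proof. ■

## 3 An Application In Finance

Consider an asset that pays no dividends, with current price $S_0$ and forward price $F$. Let $FX$ be its terminal price under the risk-neutral distribution. A **straddle** with strike $KF$ consists of a call and a put at that strike. Its price is:
$$S_0\,E|X-K|=S_0\big(2E(X-K)^+-1+K\big).\tag{14}$$
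For $n$ independent returns and $K\le1$, Theorem 1 gives the tight upper bound on this price, and likewise on the call and the put.

The next result covers exponential Lévy models, including the Black-Scholes model. It uses only the variance of the terminal price.

**Proposition 1** *Let $\Lambda=\log EX^2\in(0,\infty)$ and $0<K\le1$. Suppose that, for every $n$, $X$ is distributed as a product of $n$ independent nonnegative returns with mean one and equal variances. The tight upper bound on $E(X-K)^+$ is:*
$$\begin{cases}1-Ke^{-\Lambda}& \text{if } K\le e^\Lambda/2,\\[4pt] K\,\dfrac{1-r}{1+r}\,e^{-\Lambda/(1-r)^2}& \text{otherwise,}\end{cases}\tag{15}$$
*where $r\in(0,1)$ is the unique root of $\frac{1+r}{2}e^{\Lambda/(1-r)}=K$.*

**Proof:**

Apply Theorem 1 with $v_i=e^{\Lambda/n}-1$. The first case is immediate. In the second case, as $n\to\infty$,
$$b_i(r)^n\to e^{\Lambda/(1-r)},\qquad p_i(r)^n\to e^{-\Lambda/(1-r)^2},$$
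uniformly on compact subsets of $[0,1)$. The limit of the left side of (4) is strictly increasing, so the roots converge and (15) follows.

Equality holds for $X=e^{\lambda(1-r)}r^N$, where $N$ is Poisson with mean $\lambda=\Lambda/(1-r)^2$. In the first case we take $r=0$ and $0^0=1$. ■

The extremal model is thus a pure jump model of the type introduced by Cox and Ross [2]. For $K=1$ and $\Lambda\to0$, the bound (15) is asymptotic to $\sqrt{\Lambda/(2e)}$. The Black-Scholes value is asymptotic to $\sqrt{\Lambda/(2\pi)}$, and the bound (1) to $\sqrt{\Lambda}/2$. These give the percentages quoted in the introduction.

**Numerical Example:** We use the data of [6] and [8]: $S_0=\$40$, a maturity of one week, an interest rate of 6%, and an annual volatility $s$ of $0.2$ or $0.8$. Thus $\Lambda=s^2/52$. The week is divided into $n$ periods with equal variances. Table 1 gives the bounds for the straddle with strike $\$40$. The column $n=1$ is the bound reported in [8].

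| $s$ | Black-Scholes | $n=1$ | $n=2$ | $n=5$ | Bound (15) |
|---|---|---|---|---|---|
| 0.2 | 0.885 | 1.111 | 1.031 | 0.994 | 0.971 |
| 0.8 | 3.537 | 4.452 | 4.181 | 4.049 | 3.970 |

Table 1: Black-Scholes price and tight bounds for the straddle.

In both rows, (15) removes more than half of the gap between the one-period bound and the Black-Scholes price. The gain is smaller away from the money. For $s=0.8$ and strike $\$35$, the bound falls from 6.72 to 6.68. The tight bound for a strangle with distinct strikes and independent returns remains open.

## Appendix: Proof Of Lemma 1

We move the distributions of the summands upwards along a path and use the fact that $P(S>0)$, where $S=\sum_jY_j$, can increase by at most one. This is a continuous version of Lubell's chain argument [7], with the derivative computed as in Russo's formula [10].

Define:
$$\eta(x)=-(1-x)\log(1-x),\qquad \zeta(x)=\frac{\eta(x)}x=1-\sum_{k\ge1}\frac{x^k}{k(k+1)}.$$
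The series shows that $\zeta$ is decreasing and concave, and that $\zeta(x)+\log x$ is increasing on $(0,1/2]$.

**Lemma 2** *Let $a,b\ge0$, $c>0$, $N=a+b+2c$ and $0<w<1$. There is a smooth increasing bijection $s$ of $(0,1)$ such that:*
$$\int_0^1\Big[a\log\frac{1-s}{1-w}+b\log\frac sw+2c\log\frac{s'}{\sqrt{w(1-w)}}\Big]d\tau\ \ge\ c\log\frac{4c}N+N\eta\Big(\frac cN\Big),$$
*with each logarithm integrable.*

**Proof:**

Let $s$ be the quantile function of the beta distribution with density proportional to $x^{b/(2c)}(1-x)^{a/(2c)}$. The logarithms are integrable, and the integrand is the constant
$$2c\log\mathrm B\Big(\frac a{2c}+1,\frac b{2c}+1\Big)-(a+c)\log(1-w)-(b+c)\log w,$$
where $\mathrm B$ is the beta function.

This constant is smallest at $w=(b+c)/N$. There it equals $2c[H(\lambda)+H(\lambda')]$ plus a function of $c$ and $N$ alone, where
$$H(\lambda)=\log\Gamma(\lambda+\tfrac12)-\lambda\log\lambda,\qquad\lambda=\frac{a+c}{2c},\qquad\lambda'=\frac{b+c}{2c}.$$
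The function $H$ is concave, because
$$H''(\lambda)=\sum_{k\ge0}\frac1{(\lambda+k+\frac12)^2}-\frac1\lambda<\sum_{k\ge0}\frac1{(\lambda+k)(\lambda+k+1)}-\frac1\lambda=0.$$
Now $\lambda,\lambda'\ge1/2$ and $\lambda+\lambda'=N/(2c)$. So for fixed $c$ and $N$, the minimum occurs at $a=0$. Its value is
$$2c\log\frac{2c}N-c\log\frac cN-(N-c)\log\Big(1-\frac cN\Big),$$
which is the stated bound. ■

**Proof of Lemma 1:**

*Step 1: Optimality conditions.* We may assume that all $t_j>0$. By weak compactness and uniform integrability, the maximum $m$ of $ES^+$ is attained. Optimizing one summand at a time, we may take each $Y_j$ to have at most three support points (Rogosinski [9]). Let $\sigma_j^2$ be its variance. Summands with $\sigma_j=0$ are omitted until Step 4, where we assign them $q_j=0$.

Put $S_{-j}=S-Y_j$ and $G_j(x)=E(x+S_{-j})^+$. Since $\sigma_j>0$, strong duality for the mean-variance problem (Isii [4]) gives a quadratic $g_j\ge G_j$ on $\mathbb R$ that agrees with $G_j$ on the support of $Y_j$. Let $c_j=g_j''$. As $G_j(x)\ge x^+$, we have $c_j>0$.

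At each support point $x$, tangency gives $P(x+S_{-j}>0)=g_j'(x)$. Therefore:
$$m=\sum_jE[Y_j;S>0]=\sum_jc_j\sigma_j^2.$$
Define $q_j=c_j\sigma_j^2/(2m)$, so that $\sum_jq_j=1/2$. Since $Eg_j(Y_j)=m$, each support point $x$ of $Y_j$ satisfies:
$$E[S_{-j};\,x+S_{-j}>0]=g_j(x)-xg_j'(x)=m\Big(1-q_j-q_j\frac{x^2}{\sigma_j^2}\Big).\tag{16}$$

*Step 2: Crossing edges.* Let $x_{j1}<x_{j2}<\cdots$ be the support points of $Y_j$, with probabilities $w_{jk}$. For each point except the largest, put $\kappa_{jk}=E[Y_j;Y_j>x_{jk}]>0$. Summation by parts gives, for any function $f$:
$$E[Y_jf(Y_j)]=\sum_k\kappa_{jk}\big(f(x_{j,k+1})-f(x_{jk})\big).\tag{17}$$

A *crossing edge of type* $(j,k)$ is a choice of values of the other summands for which $S\le0$ when $Y_j=x_{jk}$, and $S>0$ when $Y_j=x_{j,k+1}$. Give it weight $\kappa_{jk}/m$ times the probability of the chosen values. By (17), these weights form a probability distribution $\pi$.

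We need two of its marginals. By tangency, the edges of type $(j,k)$ have total weight
$$\beta_{jk}=2q_j\kappa_{jk}(x_{j,k+1}-x_{jk})/\sigma_j^2.$$
By (16) and (17), the edges on which $Y_j$ is held fixed at $x_{jk}$ have total weight
$$\alpha_{jk}=w_{jk}\big(1-q_j-q_jx_{jk}^2/\sigma_j^2\big)\ge0.$$
Note that $\sum_k\beta_{jk}=2q_j$ and $\sum_k\alpha_{jk}=1-2q_j$.

Now replace the probabilities $w_{jk}$ by smooth positive probabilities $p_{jk}(\tau)$, $0<\tau<1$, such that
$$\phi_{jk}(\tau)=\frac{d}{d\tau}\sum_{l>k}p_{jl}(\tau)>0.$$
The derivative of $P_\tau(S>0)$ is a sum over crossing edges. An edge of type $(j,k)$ contributes $\phi_{jk}(\tau)$ times the probability, at time $\tau$, of its other values. The integral of this derivative is at most one. Jensen's inequality for the logarithm, with respect to $\pi\otimes d\tau$, therefore gives:
$$\log m+\sum_jI_j\le0,\qquad I_j=\int_0^1\Big[\sum_k\alpha_{jk}\log\frac{p_{jk}}{w_{jk}}+\sum_k\beta_{jk}\log\frac{\phi_{jk}}{\kappa_{jk}}\Big]d\tau.\tag{18}$$

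*Step 3: Choice of paths.* We show that each path can be chosen so that:
$$I_j\ge q_j\log\frac{4q_j}{\sigma_j^2}+\eta(q_j).\tag{19}$$
Drop the index $j$. Both sides of (19) change equally under scaling, so take $\sigma=1$.

**Two support points.** Here $\kappa_1=\sqrt{w_1w_2}$. Lemma 2 with $(a,b,c)=(\alpha_1,\alpha_2,q)$, $w=w_2$ and $N=1$ gives (19).

**Three support points.** Let $d_1=x_2-x_1$ and $d_2=x_3-x_2$. The integral $I$ is unchanged if we reflect the points and reverse time, so assume $d_1\ge d_2$. Put:
$$w=w_2+w_3,\qquad \omega=\frac{w_3}{w},\qquad \delta=\kappa_2-\omega\kappa_1=w\omega(1-\omega)d_2.$$
Decomposing the variance according to whether $Y=x_1$ gives $\rho_1+\rho_2=1$, where
$$\rho_1=\frac{\kappa_1^2}{w(1-w)}=ww_1(d_1+\omega d_2)^2,\qquad \rho_2=\frac{\delta^2}{w\omega(1-\omega)}=\delta d_2.$$
Let $e_1=q\rho_1$ and $e_2=q\rho_2$.

Take $(p_1,p_2,p_3)=(1-s,\ s(1-z),\ sz)$, where $s$ and $z$ are increasing functions of $\tau$. Then $\phi_1=s'$ and $\phi_2=s'z+sz'$. Since $\kappa_2=\omega\kappa_1+\delta$ and $\beta_2\delta/\kappa_2=2e_2$, concavity of the logarithm gives:
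$$\beta_2\log\frac{\phi_2}{\kappa_2}\ \ge\ (\beta_2-2e_2)\log\frac{s'z}{\kappa_1\omega}+2e_2\log\frac{sz'}{\delta}.$$
Also $\beta_1+\beta_2-2e_2=2e_1$. The integrand in (18) is therefore at least the sum of three terms:

- the integrand of Lemma 2 for $s$, with $(a,b,c)=(\alpha_1,\ \alpha_2+\alpha_3+2e_2,\ e_1)$ and parameter $w$, where $a+b+2c=1$;
- the integrand of Lemma 2 for $z$, with $(a,b,c)=(\alpha_2,\ \alpha_3+\beta_2-2e_2,\ e_2)$ and parameter $\omega$, where $a+b+2c=N:=1-\alpha_1-\beta_1$;
- the constant $-e_1\log\rho_1+e_2\log(w/\rho_2)$.

Choosing $s$ and $z$ by Lemma 2, we obtain:
$$I\ \ge\ q\log(4q)+e_1\zeta(e_1)+e_2\Big[\zeta(\xi)+\log\frac wN\Big],\qquad \xi=\frac{e_2}N\le\frac12.$$
Since $\zeta(e_1)\ge\zeta(q)$ and $e_1+e_2=q$, it suffices to prove:
$$\zeta(\xi)+\log(w/N)\ge\zeta(q).\tag{20}$$

As $\kappa_1=w_1|x_1|$, we have $N=w-qw_1(2|x_1|d_1-x_1^2-1)$. Using $2d_1\ge x_3+|x_1|$,
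$$2|x_1|d_1-x_1^2-1\ \ge\ |x_1|x_3-1=E(Y-x_1)(x_3-Y)=w_2d_1d_2\ \ge\ \rho_2.$$
Hence $N\le w-w_1e_2$. There are two cases.

(a) Suppose $w_1\ge3/4$. Then $w/N\ge1+3\xi/4$. The function $\zeta(\xi)+\log(1+3\xi/4)$ is concave. It equals $1$ at $\xi=0$ and $\log(11/4)>1$ at $\xi=1/2$. It is therefore at least $1\ge\zeta(q)$.

(b) Suppose $w_1<3/4$. From $\rho_1\ge ww_1d_2^2\ge4w_1\rho_2$, we get $\rho_2\le1/(1+4w_1)\le w$. Thus $e_2/w\le q$. Also $e_2/w\le\xi$, and $\zeta(x)+\log x$ is increasing. Hence:
$$\zeta(\xi)+\log(w/N)\ge\zeta(e_2/w)\ge\zeta(q).$$

This proves (20), and with it (19).

*Step 4: Conclusion.* Combining (18) and (19), and using $\sum_jq_j=1/2$ and $\sigma_j^2\le t_j(1-t_j)$, we get:
$$\log(2m)\le\sum_j\log(1-t_j)+\sum_j\Big[q_j\log\frac{t_j}{q_j}+(1-q_j)\log\frac{1-q_j}{1-t_j}\Big].$$
Each bracket is a concave function of $q_j\in[0,1/2]$, with value $0$ and derivative $-2$ at $q_j=t_j$. It is therefore at most $-2(q_j-t_j)$. These terms sum to zero, so $2m\le\prod_j(1-t_j)$. ■
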